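# Preference Robust Optimization with Conservative, Componentwise Concave Utilities: The Ratio $1-(1-1/m)^m$ Is Attainable and NP-Hard to Beat

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well the multi-attribute utility preference robust optimization (UPRO) model of Wu, Zhang, Wang and Xu can be solved in polynomial time. The number $m\ge2$ of attributes is fixed, the feasible set is a polytope, and the rewards are affine in each of finitely many scenarios. The ambiguity set consists of the normalized, non-decreasing, Lipschitz, conservative (submodular) and componentwise concave utility functions that agree with given comparisons of finite lotteries. We show that the continuous relaxation of their mixed-integer program, with the concavity constraints included, returns a decision worth at least $\rho_m=1-(1-1/m)^m$ times the optimum. Any larger constant is NP-hard to attain, even on a simplex. For two attributes the threshold is $3/4$.

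The guarantee rests on a sharp inequality: the correlation gap of nonnegative monotone submodular functions of $m$ real variables is exactly $\rho_m$. This improves the classical constant $1-1/e$ for every $m$. Under the Exponential Time Hypothesis, a formulation that beats $\rho_m$ needs, in the worst case, a number of binary variables almost linear in the number of scenarios. Finally, unless P = NP, the two bi-attribute piecewise linear models have thresholds $1/2$ and $3/4$, and no constant ratio is possible without componentwise concavity.

## 1 Introduction

In utility preference robust optimization (UPRO), a decision maker (DM) whose utility function is only partly known maximizes the worst expected utility over an ambiguity set. Armbruster and Delage [3] show that for one attribute and concave utility functions this leads to a linear program (LP). Guo, Xu and Zhang [14] treat more general ambiguity sets by piecewise linear approximation (PLA). Recent work such as [8, 23] concerns the design of the questions that define the set.

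Wu, Zhang, Wang and Xu [24] carry the PLA approach to several attributes. Their bi-attribute utility functions are conservative, that is, multivariate risk-averse in the sense of Richard [19], and in their main formulation also concave in each attribute. Such functions need not be jointly concave. The authors therefore solve the outer maximization by a derivative-free method, or by a single mixed-integer linear program (MILP) based on an implicit PLA (IPLA). They report that the MILP becomes slow as the number of scenarios grows, and they ask how its efficiency can be improved [24, Section 8]. In this paper we determine how much can be achieved in polynomial time.

The closest earlier results come from submodular optimization. Calinescu et al. [7] and Agrawal et al. [2] prove that making the arguments of a nonnegative monotone submodular function independent retains a fraction $1-1/e$ of its expectation. The same constant is attainable for monotone continuous functions with diminishing returns on down-closed sets [6]. Finer constants are known for special classes. The number
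$$\rho_m:=1-(1-1/m)^m$$
appears for clauses and coverage functions [13, 1]. Husić et al. [15] treat matroid rank functions. Du [10] uses local concave closures to maximize polynomials with diminishing returns, and finds the sharp size-dependent factor for concave functions of cardinality. Ramachandra [18] studies the dependence on dimension under pairwise independence. We know of no earlier proof that $\rho_m$ is valid for every $m$ and every monotone submodular function, even on $\{0,1\}^m$.

Our contributions are as follows. Throughout, $m$ is fixed, the rewards are affine, and there are finitely many scenarios and lottery outcomes.

First, we prove that $\rho_m$ is the exact correlation gap for nonnegative monotone submodular functions of $m$ real variables (Theorem 3.1). The new step is an exchange inequality which compares two draws of the same attribute with one draw each of two attributes.

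Second, we show that for conservative, componentwise concave utility functions, deleting the binary variables from the MILP gives an LP with ratio $\rho_m$ (Theorem 4.1). The guarantee is for the original infinite-dimensional model and involves no mesh size.

Third, we prove that the ratio $\rho_m+\varepsilon$ is NP-hard for every $\varepsilon>0$, even when the feasible set is a simplex and the DM has answered only $m$ questions (Theorem 5.1). Under the Exponential Time Hypothesis, the linear growth of the number of binary variables with the number of scenarios is essentially necessary when the number of decision variables is unrestricted (Corollary 5.1). The reduction adapts Feige's partition systems [12], in the form used in [11, 4], to continuous decisions.

Finally, we settle the variants considered in [24]. The table summarizes the ratios.

| Model | Ratio of the LP | Any larger constant is NP-hard on |
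|---|---|---|
| UPRO | $\rho_m$ | a simplex |
| Type-2 PLA ($m=2$) | $3/4$ | a simplex |
| Type-1 PLA | $1/m$ | a product of simplices |
| Any of these without componentwise concavity | $0$ | a product of simplices |

Section 2 describes the models and Section 3 proves the correlation inequality. Section 4 analyses the relaxation, Section 5 states the lower bounds, and Section 6 concludes. The remaining proofs are in the appendix.

## 2 The multi-attribute UPRO model

Fix $m\ge2$. After a translation, the outcomes lie in $T=\prod_{i=1}^m[0,\bar x_i]$. We write $\mathbf e_i$ for the unit vectors, $\mathbf 1$ for their sum, and $\vee,\wedge$ for the componentwise maximum and minimum. A function $u$ on $T$ is *conservative*, or submodular, if
$$u(x\vee y)+u(x\wedge y)\le u(x)+u(y)\qquad\text{for all }x,y\in T.$$
It suffices to require this when $x$ and $y$ differ in two coordinates [21]. For $m=2$ this is the conservative property of [24]. For larger $m$ we impose that property on every pair of attributes.

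**Definition 2.1.** Let $L>0$, and let $A_l,B_l$, $l=1,\dots,M$, be lotteries with finitely many outcomes in $T$. The ambiguity set $\mathcal U$ consists of the functions $u:T\to[0,1]$ such that

(a) $u$ is non-decreasing and $L$-Lipschitz in each variable, with $u(0)=0$ and $u(\bar x)=1$;

(b) $u$ is conservative;

(c) $u$ is concave in each variable;

(d) $\mathbb E\,u(B_l)\le\mathbb E\,u(A_l)$ for all $l$.

Condition (c) is Assumption 3.2 of [24].

**Assumption 2.1.** The set $\mathcal U$ is nonempty. The feasible set $Z\subset\mathbb R^n$ is a nonempty polytope given by linear inequalities. There are $K$ scenarios, with probabilities $p_k$ and affine reward maps $f^k:Z\to T$. All data are rational.

The problem is
$$\text{(UPRO)}\qquad \vartheta:=\max_{z\in Z}v(z),\qquad v(z):=\min_{u\in\mathcal U}\sum_{k=1}^Kp_k\,u(f^k(z)).$$
An algorithm has *ratio* $\rho$ for a maximization problem if it always returns a feasible point whose value is at least $\rho$ times the optimum.

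To discretize, take a grid $\mathcal G=\prod_i\mathcal G_i\subset T$ containing $0$, $\bar x$ and all outcomes of the lotteries. Since $m$ is fixed, the smallest such grid has polynomial size. Let $\mathcal P\subset\mathbb R^{\mathcal G}$ be the polytope of grid functions $w$ satisfying the discrete form of (a)–(d):

- $w(0)=0$ and $w(\bar x)=1$;
- along each grid line, the difference quotients lie in $[0,L]$ and are non-increasing;
- the conservative inequality holds on each two-dimensional face of each cell;
- $\mathbb E\,w(B_l)\le \mathbb E\,w(A_l)$ for all $l$.

It is convenient to describe interpolation by random rounding. Write $x_i=(1-s_i)g_i^-+s_ig_i^+$, where $g_i^-<g_i^+$ are consecutive points of $\mathcal G_i$ and $s_i\in[0,1]$. Let each $\theta_i$ be uniform on $[0,1]$. Round $x_i$ to $g_i^+$ if $\theta_i\le s_i$, and to $g_i^-$ otherwise. The resulting gridpoint $[x]$ has mean $x$. We denote $\mathbb E\,w([x])$ by

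- $I_0w(x)$ if the $\theta_i$ are independent (multilinear interpolation);
- $I_1w(x)$ if they are all equal (Type-1 PLA, along the main diagonal);
- $I_2w(x)$ if $m=2$ and $\theta_2=1-\theta_1$ (Type-2 PLA, along the counter diagonal).

For $r=0,1,2$, put
$$v_r(z):=\min_{w\in\mathcal P}\sum_kp_k\,I_rw(f^k(z)),\qquad \vartheta_r:=\max_{z\in Z}v_r(z).$$
We call the cases $r=1,2$ the *Type-1* and *Type-2 models*, and regard their grid as part of the input. For $m=2$, $v_1(z)$ is the inner LP of [24, Proposition 3.3]. The case $r=0$ is the original problem, as the next proposition shows. Its proof is in Appendix A.1.

**Proposition 2.1.** *If $u\in\mathcal U$, then $u|_{\mathcal G}\in\mathcal P$ and $I_0(u|_{\mathcal G})\le u$. If $w\in\mathcal P$, then $I_0w\in\mathcal U$. Consequently $v_0=v$.*

## 3 A sharp correlation gap for $m$ attributes

Let $X$ be a finitely supported random vector in $T$. Let $X^\perp$ have independent coordinates with the same marginals as $X$.

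**Theorem 3.1 (Correlation gap).** *If $u:T\to[0,\infty)$ is non-decreasing and conservative, then*
$$\mathbb E\,u(X^\perp)\ge\rho_m\,\mathbb E\,u(X).$$

No concavity is assumed. For $c\in\{0,1,2,\dots\}^m$, let $S(c)$ be the random vector with independent coordinates whose $i$th coordinate is the maximum of $c_i$ independent copies of $X_i$, or $0$ if $c_i=0$. Put
$$G(c):=\mathbb E\,u(S(c)).$$
Then $G(\mathbf 1)=\mathbb E\,u(X^\perp)$. We first show that, on average, it is better to spread the draws over different attributes.

**Lemma 3.1.** *If $u:T\to[0,\infty)$ is non-decreasing, then for all $c$ and all $i\ne j$,*
$$2G(c+\mathbf e_i+\mathbf e_j)\ge G(c+2\mathbf e_i)+G(c+2\mathbf e_j).\tag{3.1}$$

**Proof.** Condition on $S(c)=s$. Let $Y,Y'$ have the law of $u(s\vee X_i\mathbf e_i)$ and let $W,W'$ have the law of $u(s\vee X_j\mathbf e_j)$, all four being independent.

The values of one attribute are totally ordered and $u$ is non-decreasing. Hence two further draws of attribute $i$ give a utility distributed exactly as $\max(Y,Y')$, and two draws of attribute $j$ give $\max(W,W')$. One draw of each gives at least $\max(Y,W)$. If $F$ and $H$ are the distribution functions of $Y$ and $W$, then
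$$
\begin{aligned}
&2\,\mathbb E\max(Y,W)-\mathbb E\max(Y,Y')-\mathbb E\max(W,W')\\
&\qquad=\int_0^\infty\big[2(1-FH)-(1-F^2)-(1-H^2)\big]=\int_0^\infty(F-H)^2\ge0 .
\end{aligned}
$$
Averaging over $s$ proves (3.1). ∎

**Lemma 3.2.** *Let $u$ be as in Lemma 3.1, and let $\bar G(c)$ be the average of $G$ over all permutations of the coordinates of $c$. If $\sum_ic_i=m$, then $\bar G(c)\le G(\mathbf 1)$.*

**Proof.** The function $\bar G$ is symmetric and also satisfies (3.1). If $c\neq\mathbf 1$, choose $i,j$ with $c_i\ge2$ and $c_j=0$. By (3.1), the sequence
$$h(\ell):=\bar G(c-\ell\mathbf e_i+\ell\mathbf e_j),\qquad \ell=0,\dots,c_i,$$
is concave. By symmetry $h(0)=h(c_i)$, so $h(1)\ge h(0)$. The vector $c-\mathbf e_i+\mathbf e_j$ has one zero coordinate fewer than $c$. Repeating the step leads to $\mathbf 1$, where $\bar G=G$. ∎

**Proof of Theorem 3.1.** We combine Lemma 3.2 with a discrete-time version of the argument in [7]. Put $\mu:=\mathbb E\,u(X)$. For $s,x\in T$, monotonicity and submodularity give
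$$u(x)\le u(s\vee x)\le u(s)+\sum_i\big[u(s\vee x_i\mathbf e_i)-u(s)\big].\tag{3.2}$$
Take $s=S(c)$ and $x=X$, independent of each other. Then
$$\mu\le G(c)+\sum_i\big[G(c+\mathbf e_i)-G(c)\big].\tag{3.3}$$

Draw attributes independently and uniformly from $\{1,\dots,m\}$. Let $c^\ell$ count how often each attribute occurs in the first $\ell$ draws, and put $g_\ell:=\mathbb E\,G(c^\ell)$. By (3.3), $g_{\ell+1}-g_\ell\ge(\mu-g_\ell)/m$. Since $g_0\ge0$, it follows that
$$\mu-g_m\le(1-1/m)^m\mu .$$
The law of $c^m$ is invariant under permutations, so Lemma 3.2 gives $g_m=\mathbb E\,\bar G(c^m)\le G(\mathbf 1)$. Hence $G(\mathbf 1)\ge\rho_m\mu$. ∎

With componentwise concavity, the theorem becomes an approximate Jensen inequality. To state an additive version, we measure the interaction between the attributes by
$$\kappa(u):=1-\sum_i\big[1-u(\bar x-\bar x_i\mathbf e_i)\big].$$
This number vanishes for additive utility functions. For $m=2$ it equals $u(\bar x_1,0)+u(0,\bar x_2)-1$.

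**Corollary 3.1.** *If $u$ satisfies (a)–(c) of Definition 2.1, then*
$$u(\mathbb EX)\ge\rho_m\,\mathbb E\,u(X)\qquad\text{and}\qquad u(\mathbb EX)\ge\mathbb E\,u(X)-(1-\rho_m)\kappa(u).$$

**Proof.** Jensen's inequality, applied to one coordinate at a time, gives $u(\mathbb EX)\ge\mathbb E\,u(X^\perp)$. The first claim follows from Theorem 3.1.

For the second claim we split off a separable part, as is done for curvature in [20]. Let
$$\tilde u(x):=u(x)-\sum_i\big[u(x_i,\bar x_{-i})-u(0,\bar x_{-i})\big],$$
where $\bar x_{-i}$ means that all other attributes are at their maximum. The function $\tilde u$ is conservative, and it is non-decreasing because $u$ is conservative. Moreover $\tilde u(0)=0$ and $\tilde u(\bar x)=\kappa(u)$. The separable part has the same expectation at $X$ and at $X^\perp$. Theorem 3.1 therefore yields
$$\mathbb E\,u(X)-\mathbb E\,u(X^\perp)=\mathbb E\,\tilde u(X)-\mathbb E\,\tilde u(X^\perp)\le(1-\rho_m)\kappa(u).\qquad∎$$

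**Example 3.1.** Let
$$u^\circ(x):=1-\prod_{i=1}^m(1-x_i)_+ .$$
If all $\bar x_i\ge1$, this function satisfies (a)–(c) with $L=1$, and $\kappa(u^\circ)=1$. Let $X$ be uniform on $\{\mathbf e_1,\dots,\mathbf e_m\}$. Then $\mathbb E\,u^\circ(X)=1$, whereas $\mathbb E\,u^\circ(X^\perp)=u^\circ(\mathbb EX)=\rho_m$. Thus the constants in Theorem 3.1 and Corollary 3.1 are best possible.

## 4 Continuous relaxation of the IPLA

The IPLA writes each reward $f^k(z)$ as a convex combination of gridpoints with weights $\alpha^k$. Binary variables $h^k_s$, one for each simplex $s$ of a triangulation, satisfy $\sum_sh_s^k=1$ and $\alpha^k_g\le\sum_{s\ni g}h^k_s$; see [22] and [24, Section 4]. Once $h^k$ may be fractional, these constraints allow every probability vector $\alpha^k$: assign each weight $\alpha_g^k$ to one simplex containing $g$. The continuous relaxation is therefore
$$
\begin{aligned}
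\bar\vartheta:=\max_{z\in Z,\ \alpha\ge0}\ \ &\min_{w\in\mathcal P}\ \sum_kp_k\sum_{g\in\mathcal G}\alpha^k_g\,w(g)\\
\text{s.t.}\ \ &\sum_g\alpha_g^k=1,\quad \sum_g\alpha_g^k\,g=f^k(z),\quad k=1,\dots,K.
\end{aligned}\tag{4.1}
$$
Write $\mathcal P=\{w:Cw\ge d\}$. By duality, the inner minimum equals
$$\max\Big\{d^\top y:\ C^\top y=\sum_kp_k\alpha^k,\ y\ge0\Big\}.$$
Hence (4.1) is a single LP of polynomial size. It relaxes the MILP of [24, Proposition 4.2], except that we keep the concavity constraints which that proposition omits.

**Theorem 4.1 (Guarantees for the relaxation).** *Under Assumption 2.1, let $(\bar z,\bar\alpha)$ solve (4.1), and put $\kappa:=\max_{u\in\mathcal U}\kappa(u)$. Then $\bar\vartheta$ is an upper bound on $\vartheta$, on $\vartheta_1$ and, for $m=2$, on $\vartheta_2$. Moreover:*

*(i) $v(\bar z)\ge\rho_m\bar\vartheta$ and $v(\bar z)\ge\bar\vartheta-(1-\rho_m)\kappa$;*

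*(ii) $v_1(\bar z)\ge\bar\vartheta/m$;*

*(iii) if $m=2$, then $v_2(\bar z)\ge\frac34\bar\vartheta$.*

**Proof.** For each rounding rule, the law of $[f^k(z)]$ is a feasible choice of $\alpha^k$. Hence $\vartheta_r\le\bar\vartheta$, and $\vartheta=\vartheta_0$ by Proposition 2.1.

Let $X^k$ have law $\bar\alpha^k$. Then $\mathbb EX^k=f^k(\bar z)$, and
$$\sum_kp_k\,\mathbb E\,w(X^k)\ge\bar\vartheta\qquad\text{for all }w\in\mathcal P.\tag{4.2}$$

(i) Let $u\in\mathcal U$. Apply Corollary 3.1 to each $X^k$, and use (4.2) with $w=u|_{\mathcal G}$.

(ii) Let $w\in\mathcal P$, $u=I_0w$ and $x=f^k(\bar z)$. By (3.2) with $s=0$ and by concavity along the axes,
$$\mathbb E\,w(X^k)\le\sum_i\mathbb E\,u(X^k_i\mathbf e_i)\le\sum_iu(x_i\mathbf e_i).$$
Under Type-1 rounding, $u(x_i\mathbf e_i)=\mathbb E\,w([x]_i\mathbf e_i)\le\mathbb E\,w([x])=I_1w(x)$. Thus $\mathbb E\,w(X^k)\le m\,I_1w(x)$, and (4.2) gives the claim.

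(iii) In a cell, let $w_{00},w_{10},w_{01},w_{11}$ be the corner values, and let $q$ be the probability that both coordinates are rounded up. Then
$$\mathbb E\,w([x])=w_{00}+s_1(w_{10}-w_{00})+s_2(w_{01}-w_{00})+q\,(w_{11}-w_{10}-w_{01}+w_{00}).$$
The last bracket is nonpositive. We have $q=s_1s_2$ for $I_0$, and $q=(s_1+s_2-1)_+\le s_1s_2$ for $I_2$. Hence $v_2\ge v_0=v$, and (i) applies. ∎

**Remark 4.1.** The parameter $\kappa$ depends only on the utility of $m$ corners of $T$, so it can be bounded by asking about those corners. The test utility of [24, Section 7] has corner values of about $0.454$ and $0.712$, so its interaction is about $0.166$. Once these two values are known, the additive bound in (i) is below $0.042$, for any number of scenarios.

## 5 Lower bounds

We now show that none of the constants in Theorem 4.1 can be improved by a polynomial-time method unless P = NP. The proofs are in Appendices A.2–A.4.

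### 5.1 Allocation of a single budget

**Theorem 5.1.** *Fix $m\ge2$ and $\varepsilon\in(0,1-\rho_m)$. It is NP-hard to distinguish instances of UPRO with $\vartheta=1$ from those with $\vartheta\le\rho_m+\varepsilon$, and it is NP-hard to attain the ratio $\rho_m+\varepsilon$. This holds even when $Z$ is the unit simplex, the rewards are linear with nonnegative coefficients, the scenarios are equally likely, $L=1$ and $M=m$. For $m=2$, the same is true of the Type-2 model, with a number of gridpoints depending only on $\varepsilon$.*

In these instances the box $T$ grows with the input, and a project may contribute to several attributes.

The reduction has almost linear size, so it also limits mixed-integer formulations. The Exponential Time Hypothesis (ETH) implies that 3SAT formulas of size $N$ cannot be decided in time $2^{o(N)}$ [16].

**Corollary 5.1 (Number of binary variables).** *Assume ETH. Fix $m\ge2$, $\varepsilon\in(0,1-\rho_m)$ and $\eta\in(0,1)$. No polynomial-time procedure converts every instance of UPRO into a mixed-binary linear program that has at most $(n+K)^{1-\eta}$ binary variables and an optimal value in*
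$$\big[\vartheta,\ \vartheta/(\rho_m+\varepsilon)\big].$$
*For $m=2$, the same holds for the Type-2 model with a bounded number of gridpoints, the bound depending only on $\varepsilon$.*

With a bounded number of gridpoints, the IPLA solves the Type-2 model exactly using $O(K)$ binary variables. With no binary variables it gives the factor $3/4$. The corollary says that $K^{1-\eta}$ binary variables, however they are used, give no better constant in the worst case.

### 5.2 Interaction, triangulation and concavity

The remaining lower bounds use several budgets and a fixed box.

**Theorem 5.2.** *Fix $m\ge2$ and let $T=[0,1]^m$. For each task below and each sufficiently small $\varepsilon>0$, there are a fixed ambiguity set and a fixed grid for which the task is NP-hard, with $Z$ a product of simplices and linear rewards.*

*(i) Find $z\in Z$ with $v(z)\ge\vartheta-(1-\rho_m)\kappa+\varepsilon$, where $\kappa$ has any prescribed rational value in $(0,1]$.*

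*(ii) Attain the ratio $1/m+\varepsilon$ for the Type-1 model.*

*(iii) Attain the ratio $\varepsilon$ for UPRO, or for either PLA model, when the concavity conditions are removed from $\mathcal U$ and $\mathcal P$.*

**Remark 5.1.** For two attributes, the choice of diagonal changes the threshold from $3/4$ to $1/2$. The example behind (ii) uses a coarse grid, and the additive difference between the two models vanishes as the mesh is refined. Part (iii) shows that the concavity constraints in (4.1) cannot be omitted.

## 6 Concluding remarks

Under Assumption 2.1, and unless P = NP, the continuous relaxation of the IPLA has the best constant ratio of any polynomial-time method for UPRO. It also has the best additive guarantee in terms of $\kappa$.

These are worst-case statements in which both $n$ and $K$ grow. They do not rule out faster exact methods when there are few decision variables, as in the experiments of [24]. In those experiments each project also serves only one attribute, while all projects share one budget. Theorem 4.1 covers that structure when (a)–(c) hold, but we do not know whether its constants are optimal there.

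## Appendix A Proofs

### A.1 Proof of Proposition 2.1

Restricting (a)–(d) to the grid gives $u|_{\mathcal G}\in\mathcal P$. Under independent rounding, Jensen's inequality in one coordinate at a time gives $\mathbb E\,u([x])\le u(x)$.

Now let $w\in\mathcal P$. As a function of one variable, $I_0w$ is a convex combination of the piecewise linear interpolants of $w$ along parallel grid lines. It is therefore non-decreasing, concave and $L$-Lipschitz in that variable.

As a function of two variables, $I_0w$ is continuous and is bilinear on each cell, with a nonpositive mixed derivative there. Adding over the pieces of a rectangle gives the conservative inequality on that rectangle. The normalization and (d) involve only gridpoints. Hence $I_0w\in\mathcal U$.

The first assertion gives $v_0\le v$, and the second gives $v\le v_0$. ∎

### A.2 Preliminaries for the reductions

A *Label Cover* instance consists of a bipartite multigraph $(\mathcal A,\mathcal B,E)$, an alphabet $\Sigma$, and a map $\pi_\gamma:\Sigma\to\Sigma$ for each edge $\gamma$. A labelling $\varphi:\mathcal A\cup\mathcal B\to\Sigma$ satisfies the edge $\gamma=(a,b)$ if $\pi_\gamma(\varphi(a))=\varphi(b)$. The *value* of the instance is the largest fraction of edges satisfied by a labelling.

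We use the following theorem. The bound on the right degree comes from the degree reduction in [17]; see also [9].

**Theorem A.1 (Moshkovitz and Raz [17]).** *For each fixed $\nu\in(0,1)$, there is a polynomial-time reduction from 3SAT formulas of size $N$ to Label Cover instances with $N^{1+o(1)}$ edges. The graph is regular on each side. The size of $\Sigma$ and the degree $D$ of the vertices of $\mathcal B$ are bounded in terms of $\nu$. Satisfiable formulas give value $1$, and unsatisfiable formulas give value at most $\nu$.*

Given vectors $q_a\in\mathbb R_+^\Sigma$ for $a\in\mathcal A$, define for each edge $\gamma=(a,b)$
$$q_\gamma(\tau):=\sum_{\sigma:\ \pi_\gamma(\sigma)=\tau}q_a(\sigma).$$
Let $\bar q_b$ be the average of $q_\gamma$ over the edges at $b$. The next lemma is the standard decoding step.

**Lemma A.1.** *Suppose that the value is at most $\nu$ and that $\|q_a\|_1\le1$ for all $a$. Let $b\in\mathcal B$ be uniform, and let $\gamma,\gamma'$ be independent uniform edges at $b$. Then*
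$$\mathbb E\langle q_\gamma,q_{\gamma'}\rangle=\mathbb E\|\bar q_b\|_2^2\le\nu .$$

**Proof.** The equality follows from independence given $b$. Increasing the $q_a$ can only increase these expectations, so we may assume that the $q_a$ are probability vectors. Label each $a$ according to $q_a$ and each $b$ according to $\bar q_b$, all independently. The expected fraction of satisfied edges is $\mathbb E\|\bar q_b\|_2^2$, which is therefore at most $\nu$. ∎

The second lemma shows that $u^\circ$ nearly obeys Jensen's inequality for sums of independent terms that are each small or rare.

**Lemma A.2.** *Let $Y_\tau$, $\tau\in\Sigma$, be independent, finitely supported random vectors in $\mathbb R_+^m$. Suppose that every realization of each $Y_\tau$ has at most one nonzero coordinate. Put $\mu_\tau:=\sum_i\mathbb E\min(Y_{\tau i},1)$ and $Y:=\sum_\tau Y_\tau$. Then*
$$\mathbb E\,u^\circ(Y)\le u^\circ(\mathbb EY)+\tfrac12\sum_\tau\mu_\tau^2 .$$

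**Proof.** Let $\phi:=1-u^\circ$. We replace the vectors $Y_\tau$, one at a time, by independent vectors $Y_\tau^\perp$. In the step for $\tau$, condition on the sum $s\ge0$ of the other vectors, and put
$$\beta_i:=(1-s_i)_+,\qquad\delta_i:=\beta_i-\mathbb E(1-s_i-Y_{\tau i})_+ .$$
Then $0\le\delta_i\le\beta_i\le1$ and $\sum_i\delta_i\le\mu_\tau$. Since $Y_\tau$ has at most one nonzero coordinate,
$$\mathbb E\,\phi(s+Y_\tau)=\prod_i\beta_i-\sum_i\delta_i\prod_{l\ne i}\beta_l .$$
On the other hand, $\mathbb E\,\phi(s+Y_\tau^\perp)=\prod_i(\beta_i-\delta_i)$.

If some $\beta_i=0$, both expectations vanish. Otherwise, apply Bonferroni's inequality
$$\prod_i(1-r_i)\le1-\sum_ir_i+\sum_{i<j}r_ir_j$$
with $r_i=\delta_i/\beta_i\in[0,1]$, and multiply by $\prod_i\beta_i$. In either case,
$$\mathbb E\,\phi(s+Y_\tau^\perp)\le\mathbb E\,\phi(s+Y_\tau)+\sum_{i<j}\delta_i\delta_j\le\mathbb E\,\phi(s+Y_\tau)+\tfrac12\mu_\tau^2 .$$

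After all replacements, the sum $Y'$ has independent coordinates and mean $\mathbb EY$. By convexity of $(1-\cdot)_+$,
$$\mathbb E\,\phi(Y')=\prod_i\mathbb E(1-Y_i')_+\ge\phi(\mathbb EY).$$
Adding the errors of the steps proves the lemma. ∎

### A.3 Proofs of Theorem 5.1 and Corollary 5.1

**Construction.** Fix an integer $t>5/\varepsilon$, and take an instance from Theorem A.1 with $\nu=t^{-5}$. Put $R:=|\mathcal A|$ and $T:=[0,tR]^m$.

Let $L=1$. For each $i$, the DM weakly prefers the sure outcome $\mathbf e_i$ to the sure outcome $\bar x$. Hence $u(\mathbf e_i)=1$ for all $u\in\mathcal U$, and $u^\circ\in\mathcal U$.

The decision $z=(z_{a\sigma})$ ranges over the unit simplex in $\mathbb R^{\mathcal A\times\Sigma}$. Put $q_a(\sigma):=Rz_{a\sigma}$. A scenario consists of

- a uniform vertex $b\in\mathcal B$;
- independent uniform edges $\gamma_1,\dots,\gamma_t$ at $b$;
- an independent uniform map $\omega:\Sigma\to\{1,\dots,t\}\times\{1,\dots,m\}$.

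Its reward is
$$f(z):=\sum_{\tau\in\Sigma}Y_\tau,\qquad\text{where } Y_\tau:=q_{\gamma_j}(\tau)\,\mathbf e_i\ \text{ if }\omega(\tau)=(j,i).$$
This map is linear in $z$, has nonnegative coefficients, and takes values in $T$. There are $K=|\mathcal B|D^t(tm)^{|\Sigma|}$ equally likely scenarios and $n=|\mathcal A||\Sigma|$ variables. Hence
$$n+K\le N^{1+o(1)}.\tag{A.1}$$

**Satisfiable case.** Let $\varphi$ satisfy every edge, and put weight $1/R$ on each pair $(a,\varphi(a))$. For every edge $\gamma$ at $b$, the vector $q_\gamma$ is then the indicator of $\varphi(b)$. So the reward in every scenario is one of the $\mathbf e_i$, and $\vartheta=1$.

**Unsatisfiable case.** Fix any $z\in Z$. For given $b,\gamma_1,\dots,\gamma_t$, put
$$\lambda:=\frac1t\sum_j\|q_{\gamma_j}\|_1,\qquad \mu_\tau:=\frac1t\sum_j\min\big(q_{\gamma_j}(\tau),1\big).$$
As functions of $\omega$, the $Y_\tau$ satisfy the hypotheses of Lemma A.2 with these values of $\mu_\tau$. Their sum has mean $(\lambda/m)\mathbf 1$. Since $0\le u^\circ\le1$, we obtain
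$$\mathbb E_\omega\,u^\circ(f(z))\le\psi(\lambda)+\min\Big\{1,\sum_\tau\mu_\tau^2\Big\},\qquad \psi(\lambda):=1-(1-\lambda/m)_+^m .\tag{A.2}$$
By regularity, the endpoint in $\mathcal A$ of each $\gamma_j$ is uniform, so $\mathbb E\lambda=1$. The function $\psi$ is concave, and hence $\mathbb E\,\psi(\lambda)\le\psi(1)=\rho_m$.

It remains to bound the last term of (A.2). Call a vertex $a$ *heavy* if $\|q_a\|_1>t^2$. By Markov's inequality, at most a fraction $t^{-2}$ of $\mathcal A$ is heavy. So some $\gamma_j$ has a heavy endpoint with probability at most $1/t$.

Let $\tilde q_a:=0$ for heavy $a$, and $\tilde q_a:=q_a$ otherwise. If no $\gamma_j$ has a heavy endpoint, then expanding the squares and using $\min(y,1)^2\le y$ gives
$$\sum_\tau\mu_\tau^2\le\frac\lambda t+\frac1{t^2}\sum_{j\ne j'}\langle\tilde q_{\gamma_j},\tilde q_{\gamma_{j'}}\rangle .$$
The right side is always nonnegative. By Lemma A.1 applied to the vectors $\tilde q_a/t^2$, each inner product has expectation at most $t^4\nu=1/t$. The last term of (A.2) thus has expectation at most $3/t$. Therefore
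$$v(z)\le\mathbb E\,u^\circ(f(z))\le\rho_m+3/t<\rho_m+\varepsilon\qquad\text{for all }z\in Z.\tag{A.3}$$
This proves that the two cases are NP-hard to distinguish.

Suppose that an algorithm attains the ratio $\rho_m+\varepsilon$. In the satisfiable case, its output has $\mathbb E\,u^\circ(f(z))\ge v(z)\ge\rho_m+\varepsilon$. By (A.3), this is impossible in the unsatisfiable case. The expectation can be computed in polynomial time, so the algorithm decides 3SAT.

**The Type-2 model.** Let $m=2$ and $\mathcal G_i=\{0,1/t,2/t,\dots,1,tR\}$. The $\mathbf e_i$ are gridpoints, so $\vartheta_2=1$ in the satisfiable case.

The function $u^\circ$ depends only on the numbers $\min(x_i,1)$, and rounding changes each of them by at most $1/t$. Thus $I_2(u^\circ|_{\mathcal G})\le u^\circ+2/t$. In the unsatisfiable case, (A.3) gives
$$v_2(z)\le\mathbb E\,I_2(u^\circ|_{\mathcal G})(f(z))\le\tfrac34+5/t<\tfrac34+\varepsilon .$$
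The preceding argument applies again. This proves Theorem 5.1. ∎

**Proof of Corollary 5.1.** Use the construction with $\varepsilon/2$ in place of $\varepsilon$. A program as in the corollary has value at least $1$ in the satisfiable case and less than $1$ otherwise. Enumerate its binary variables and solve one LP for each choice. By (A.1), this takes time
$$2^{(n+K)^{1-\eta}}N^{O(1)}=2^{o(N)},$$
which contradicts ETH. ∎

### A.4 Proof of Theorem 5.2

The idea, familiar from the hardness of quadratic programming [5], is that an instance of small value forces averaged strategies to have small Euclidean norm.

Take an instance from Theorem A.1. A decision $z$ assigns a probability vector $q_a$ on $\Sigma$ to each $a\in\mathcal A$. A scenario consists of a uniform $b\in\mathcal B$ and an independent uniform map $\omega:\Sigma\to\{1,\dots,m\}$. Its reward is
$$f(z):=\sum_\tau\bar q_b(\tau)\,\mathbf e_{\omega(\tau)}\in[0,1]^m ,$$
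whose coordinates sum to $1$.

In the satisfiable case, a satisfying labelling gives a decision whose reward is always one of the $\mathbf e_i$. In the unsatisfiable case, independence of the $\omega(\tau)$ and Lemma A.1 give, for every decision,
$$\mathbb E\,\|f(z)-\mathbf 1/m\|_2^2=(1-1/m)\,\mathbb E\|\bar q_b\|_2^2\le\nu .\tag{A.4}$$

(i) Let $L=1$ and
$$u^\kappa(x):=\kappa\,u^\circ(x)+\frac{1-\kappa}{m}\sum_ix_i .$$
For each $g\in\{0,1\}^m$, let the DM be indifferent between the sure outcome $g$ and the lottery that gives $\mathbf 1$ with probability $u^\kappa(g)$ and $0$ otherwise. Then $u^\kappa\in\mathcal U$, and every $u\in\mathcal U$ agrees with $u^\kappa$ on $\{0,1\}^m$. In particular, $\kappa(u)=\kappa$ on $\mathcal U$.

In the satisfiable case, $\vartheta\ge\kappa+(1-\kappa)/m$. In the other case, (A.4) and the Lipschitz property of $u^\circ$ give
$$\mathbb E\,u^\kappa(f(z))\le\kappa\rho_m+\frac{1-\kappa}m+\sqrt{m\nu}\qquad\text{for all }z\in Z.$$

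(ii) Let $L=1$ and $\mathcal G=\{0,1\}^m$, and impose the comparisons $u(\mathbf e_i)\ge u(\mathbf 1)$. The only element of $\mathcal P$ is $w(g)=\max_ig_i$, and $I_1w(x)=\max_ix_i$. In the satisfiable case, $\vartheta_1=1$. In the other case, (A.4) gives
$$\mathbb E\,I_1w(f(z))\le 1/m+\sqrt\nu\qquad\text{for all }z\in Z.$$

(iii) Keep the comparisons of (ii), and let $L=4$ and $\mathcal G=\{0,\frac34,1\}^m$. In the satisfiable case, each model has optimal value $1$.

The function $x\mapsto\max_i(4x_i-3)_+$ satisfies (a), (b) and (d). This function and its interpolants are at most $1$ and vanish on $[0,\frac34]^m$. In the unsatisfiable case, since $1/m\le\frac12$, (A.4) and Markov's inequality show that the reward leaves this cube with probability at most $16\nu$. The corresponding expected utilities are therefore at most $16\nu$ for all $z\in Z$.

Finally, choose $\nu$ so that $\sqrt{m\nu}<\varepsilon$ and $16\nu<\varepsilon$. In each part, the bound in the unsatisfiable case concerns an explicit admissible utility function. Evaluating its expectation at a decision that solves the task separates the two cases in polynomial time, as in Appendix A.3. Each task is therefore NP-hard. ∎
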